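# Diffusion-limited transport with finitely many current steps or pulses

Claude

*Autonomous unpublished manuscript*

**Abstract.** When linear diffusion on a half-line limits the concentration at an electrode, a continuously tapered current can transfer up to $4/\pi$ times the charge of the best constant current. We determine how much of this gain survives when the current can be switched only finitely often, to leading order for large $N$ and with sharp constants. With $N$ constant-current stages of free heights and durations, the best ratio is $4/\pi-0.559N^{-3/2}$. With $N$ on–off pulses of a common, freely chosen height, it is $4/\pi-1.353N^{-2/5}$, and the best height grows as $N^{1/5}$. If the pulse height is prescribed, and is large enough for the concentration constraint to become active, the loss is proportional to $N^{-1/2}$, with an explicit coefficient involving the Hurwitz zeta function. This last law also holds in finite and layered domains. The bounds apply to all switching schedules, however irregular.

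## I. Introduction

An electrode that consumes ions faster than diffusion supplies them eventually exhausts the adjacent electrolyte [1]. In lithium deposition, this marks the onset of dendritic growth [2]. Mannattil and Mahadevan [3] recently found the current that transfers the most charge before such depletion. It stays at its maximum until the boundary concentration reaches its limit and then decreases continuously. On a half-line, this bang–ride current improves on constant-current operation by a factor of up to $4/\pi$. They also computed a ten-pulse approximation, and observed that it transfers less charge and that its pulses shorten with time.

Practical protocols often consist of a limited number of stages or pulses. This raises the question studied here: how much capacity must be given up if only $N$ stages, or only $N$ pulses, are allowed?

Several neighboring problems are well understood. The diffusive response to a prescribed periodic pulse train is classical [4–6]. Pulsed and multistage battery protocols have been designed using models and experiments [7–9]. In control theory, rounding methods give upper bounds on the error and the constraint violation caused by replacing a continuous control with a binary one [10]. There are also algorithms for parabolic control problems with a bounded number of switches [11]. To our knowledge, none of these works determines the least possible loss under a strictly enforced concentration constraint, or its order in $N$.

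We find three different laws: $N^{-3/2}$ for stages, $N^{-1/2}$ for pulses of prescribed height, and $N^{-2/5}$ for pulses whose common height is also optimized. The first and third are parameter-free refinements of the $4/\pi$ bound. The third reflects a trade-off absent from the continuous problem, where a higher current limit always helps.

As in quantization theory [12], the best density of switches follows from a local error formula and Hölder's inequality. The main difficulty is to exclude irregular schedules, much as one must exclude irregular nodes in optimal quadrature [13]. We do so by decomposing the response into relaxation modes. For pulses of prescribed height, we construct a storage function, in the sense of Willems [14], for each mode.

All our results concern linear diffusion and nonnegative currents. They are leading-order asymptotics, without error bounds at a given $N$.

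Section II introduces the model and treats multistage currents. Sections III and IV treat pulses of prescribed and free height, and Sec. V concludes. Appendix A constructs protocols attaining the three laws. Appendices B–D prove that no protocol does better.

## II. Optimal multistage currents

### A. Depletion and capacity on a half-line

Material with diffusivity $D$ and initial concentration $c_0$ is removed through $x=0$, subject to $c(0,t)\ge\chi c_0$ for $t\le T$. We measure time in units of $T$ and the flux $u$, which is proportional to the current, in units of $(1-\chi)c_0\sqrt{D/T}$. The scaled depletion $v=[c_0-c(0,t)]/[(1-\chi)c_0]$ is then [3]

$$v=Z*u,\qquad Z(t)=(\pi t)^{-1/2}.\tag{2.1}$$

A current is *admissible* if $u\ge0$ and $v\le1$ on $[0,1]$. Let $Q(t)=\int_0^tu$, with $Q=0$ for $t\le0$. Since $Z*Z=1$, we have $Q=Z*v$, and the capacity is

$$Q(1)=\int_0^1p\,v\,dt,\qquad p(t)=Z(1-t).\tag{2.2}$$

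The best constant current has capacity $Q_{\rm c}=\sqrt\pi/2$. The current $u=Z$ gives $v=1$ and the largest possible capacity, $Q_\infty=2/\sqrt\pi$.

If $u\le J$ with $J>\sqrt\pi/2$, then $v\le v^\star=\min(1,\sqrt{t/t^\star})$, where $t^\star=\pi/4J^2<1$. Equality holds for the bang–ride current $u^\star=J\delta(t)$ of Ref. [3], where

$$\delta(t)=1\quad(t\le t^\star),\qquad \delta(t)=\frac2\pi\sin^{-1}\sqrt{t^\star/t}\quad(t>t^\star).\tag{2.3}$$

We denote its capacity by $Q^\star(J)$.

Two other forms of Eq. (2.1) will be useful. Integration by parts gives

$$v(t)=\frac1{2\sqrt\pi}\int_0^\infty\frac{Q(t)-Q(t-s)}{s^{3/2}}\,ds.\tag{2.4}$$

In terms of relaxation modes $X_\lambda$ with $X_\lambda(0)=0$,

$$v=\int_0^\infty X_\lambda\,d\nu,\qquad \dot X_\lambda=\lambda(u-X_\lambda),\qquad d\nu=\frac{d\lambda}{\pi\lambda^{3/2}}.\tag{2.5}$$

### B. Capacity with $N$ stages

Suppose that a current decreasing at unit rate is replaced by its averages over stages of length $H$. By Eq. (2.4), the depletion at the end of each stage rises by $\sigma H^{3/2}$, where

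$$\sigma=\frac1{4\sqrt\pi}\int_0^\infty\frac{\{s\}(1-\{s\})}{s^{3/2}}\,ds=\int_0^\infty\Big(\frac\lambda2\coth\frac\lambda2-1\Big)\frac{d\nu}{\lambda}=-\frac{2\zeta(-\frac12)}{\sqrt\pi}.\tag{2.6}$$

Here $\{s\}$ is the fractional part. The second form follows from $\int\lambda^2e^{-\lambda s}d\nu=s^{-3/2}/2\sqrt\pi$, and the third is the standard Mellin integral for $\zeta$.

With $Nn(t)$ stages per unit time, making room for this ripple suggests a loss of $\sigma N^{-3/2}\int p|Z'|n^{-3/2}$. Subject to $\int n=1$, this is smallest for $n\propto t^{-3/5}(1-t)^{-1/5}$. Appendices A and B prove that the resulting value is exact to leading order.

**Theorem 1.** *Let $Q_N^{\rm st}$ be the supremum of the capacity over admissible piecewise-constant currents with at most $N$ stages. As $N\to\infty$,*

$$\frac4\pi-\frac{Q_N^{\rm st}}{Q_{\rm c}}\sim\frac{2|\zeta(-\frac12)|}{\pi^2}\,\mathrm B\big(\tfrac25,\tfrac45\big)^{5/2}N^{-3/2}\approx0.559\,N^{-3/2},\tag{2.7}$$

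*where $\mathrm B$ is the beta function.*

## III. Optimal pulses of prescribed height

### A. Capacity with $N$ pulses

Now let $u=J$ on at most $N$ intervals and $u=0$ elsewhere. Let $Q_N(J)$ be the supremum of the capacity over admissible currents of this form.

In a regular train with unit height, unit period and duty cycle $\delta$, the mode $X_\lambda$ ends each pulse at the value $F(\lambda)$, where

$$F(r)=\frac{1-e^{-\delta r}}{1-e^{-r}}.\tag{3.1}$$

The peak depletion therefore exceeds the mean by

$$R(\delta)=\int_0^\infty(F-\delta)\,d\nu=\frac1{2\sqrt\pi}\int_0^\infty\frac{\Delta_\delta(s)}{s^{3/2}}\,ds=\frac2{\sqrt\pi}\big[\zeta(-\tfrac12,\delta)-\zeta(-\tfrac12)\big].\tag{3.2}$$

Here $\Delta_\delta(s)=\min[(1-\delta)\{s\},\,\delta(1-\{s\})]$, and $\zeta(\cdot,\delta)$ is the Hurwitz zeta function. This is the classical periodic response [4–6]. The function $R$ is continuous and concave, and vanishes at $0$ and $1$.

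**Theorem 2.** *For fixed $J>\sqrt\pi/2$, as $N\to\infty$,*

$$Q^\star(J)-Q_N(J)\sim\frac J{\sqrt N}\left\{\int_{t^\star}^1\big[p(t)R(\delta(t))\big]^{2/3}dt\right\}^{3/2}.\tag{3.3}$$

The proof is in Appendices A, C and D. The bound is approached by using the duty cycle $\delta(t)$ and a pulse density tending to $n\propto(pR)^{2/3}$.

In this limiting design, the pulse duration is proportional to $(1-t)^{1/3}\delta R^{-2/3}$. It decreases with time, because $\delta(t)$ decreases and $\delta/R(\delta)$ increases with $\delta$. This agrees with the numerical observation of Ref. [3]. For their example, $t^\star\approx0.3$, and Eq. (3.3) gives a relative loss of roughly $0.33N^{-1/2}$.

### B. Finite and layered domains

*Theorem 2 remains true for any completely monotone transfer function $Z$ such that $Z(t)-(\pi t)^{-1/2}$ is smooth on $[0,1]$, provided $t^\star<1$.* In this case $t^\star$, $p$ and $\delta$ are defined by

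$$J\int_0^{t^\star}Z=1,\qquad K*Z=1,\qquad p(t)=K(1-t),\qquad\delta(t)=\int_0^{\min(t,t^\star)}K(t-s)Z(s)\,ds.\tag{3.4}$$

The proof is at the end of Appendix D.

The slab and the layered anode of Ref. [3] satisfy these hypotheses when $D$ is the diffusivity next to the interface. Their transfer functions are positive sums of exponentials. For $\operatorname{Re}s\ge1$, their Laplace transforms differ from $s^{-1/2}$ by a reflection term of size $O(e^{-c\sqrt{|s|}})$, which gives the smoothness. The same ripple function $R$ thus governs all three geometries.

## IV. Optimal pulse height

We return to the half-line. Taller pulses bring the boundary to its limiting concentration sooner, but they also produce a larger ripple.

**Theorem 3.** *If $J\to\infty$ and $J/N\to0$, then*

$$Q_\infty-Q_N(J)\sim\frac{\sqrt\pi}{12J^2}+\frac{2\,\mathrm B(\frac56,\frac23)^{3/2}}{\pi^{5/4}}\sqrt{\frac JN}.\tag{4.1}$$

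*Moreover, as $N\to\infty$,*

$$\frac4\pi-\sup_{J>0}\frac{Q_N(J)}{Q_{\rm c}}\sim5\left[\frac{\mathrm B(\frac56,\frac23)^6}{6\pi^7}\right]^{1/5}N^{-2/5}\approx1.353\,N^{-2/5}.\tag{4.2}$$

*Heights that attain this asymptotic value satisfy*

$$J\sim\left[\frac{\pi^{7/2}N}{36\,\mathrm B(\frac56,\frac23)^3}\right]^{1/5}\approx0.785\,N^{1/5}.\tag{4.3}$$

The proof is in Appendices A and B. Because the optimal height grows so slowly, Eq. (4.2) should not be used at small $N$. At $N=10$ its leading term still exceeds the entire gain $4/\pi-1$.

## V. Conclusions

We have found the leading-order loss of capacity for three classes of switched currents. On a half-line, coming within $\epsilon$ of the $4/\pi$ bound requires a number of stages of order $\epsilon^{-2/3}$, but a number of equal-height pulses of order $\epsilon^{-5/2}$. For diffusion-limited transport, adjustable current levels are therefore far more effective than frequent on–off switching.

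When the heights are free, the dimensional capacity scales as $\sqrt T$, so the results also determine minimum charging times. Relative to constant-current charging, these are $(\pi^2/16)(1+0.878N^{-3/2}+\cdots)$ for stages and $(\pi^2/16)(1+2.13N^{-2/5}+\cdots)$ for pulses.

Error bounds at moderate $N$ remain open. So does the effect of double-layer capacitance, which smooths very short pulses.

## Appendix A: Protocols attaining the bounds

### 1. Two reductions

*Stages.* Let $Q$ be a polygon with at most $N$ sides, with $Q(0)=0$ and $Q\le Q(1)$. Suppose $v\le1$ at its vertices, including $t=1$. Then its least concave majorant defines an admissible, nonincreasing current with at most $N$ stages and the same capacity.

Indeed, at each of its own vertices the majorant equals $Q$, so Eq. (2.4) shows that its depletion there is at most $1$. If its current starts at $u_1$ and drops by $q_i>0$ at times $t_i$, then

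$$\sqrt{\pi t}\,\dot v=u_1-\sum_{t_i<t}q_i\sqrt{t/(t-t_i)}.$$

This is nondecreasing on each stage, so $v$ is largest at an end of the stage.

*Pulses.* For pulses $[s_i,t_i]$ we have $\dot v=J\sum_i[Z(t-s_i)-Z(t-t_i)]$, with $Z=0$ at negative times. Since $Z$ decreases, pairing adjacent terms shows that $v$ rises during pulses and falls during rests. Admissibility therefore needs checking only at the times $t_i$.

Moving a pulse earlier lowers all later peaks. For $i=2,3,\dots$ in turn, move pulse $i$ earlier until its peak equals $1$ or it merges with its predecessor. A merger is impossible if the predecessor's peak equals $1$. Hence we may assume that *every pulse except possibly the first ends with $v=1$*.

### 2. Stages

Let $n$ be continuous and positive on $(0,1]$ and proportional to $t^{-3/4}$ near $0$, with $\int n=1$. Define $t_i$ by $\int_0^{t_i}n=i/N$, and put $H_i=t_i-t_{i-1}$. For $\eta>0$ and a smooth $Y\ge0$ vanishing near $0$, set

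$$\tilde Q=2\sqrt{t/\pi}-N^{-3/2}(\eta+Z*Y)\qquad(t>0).$$

By Eq. (2.4), the corresponding depletion is $\tilde v=1-N^{-3/2}(\eta Z+Y)$.

Let $Q$ be the polygon through the origin and the points $(t_i,\tilde Q(t_i))$, $i\ge1$. Since $t_i\propto(i/N)^4$ near $0$, the interpolation error satisfies

$$(\tilde Q-Q)(t_i-s)\le CN^{-2}\min(1,s/H_i)$$

for large $N$, with $C$ depending only on $n$. Equation (2.4) then gives $(v-\tilde v)(t_i)\le C'N^{-3/2}t_i^{-3/8}$. This is less than $N^{-3/2}\eta Z(t_i)$ when $t_i$ is below some $\tau>0$ depending only on $n$ and $\eta$.

For $t_i\ge\tau$, rescale $s$ by $H_i$. Dominated convergence and Eq. (2.6) give, uniformly,

$$N^{3/2}(v-\tilde v)(t_i)\le\sigma|Z'(t_i)|\,n(t_i)^{-3/2}+o(1).$$

Choose $Y>\sigma|Z'|n^{-3/2}$ on $[\tau,1]$. For large $N$ the first reduction applies, and gives an admissible current with loss $N^{-3/2}(\eta+\int pY)$.

This coefficient can be made arbitrarily close to $\sigma\int p|Z'|n^{-3/2}$. Its infimum over $n$ is $\sigma[\int(p|Z'|)^{2/5}]^{5/2}$, which after division by $Q_{\rm c}$ is the constant in Eq. (2.7).

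### 3. Pulses

Let $Y\ge0$ be smooth and vanish on a fixed interval $[0,\tau]$ with $\tau>t^\star$. For small $\rho>0$, the current

$$\tilde u=(1-\eta\rho)u^\star-\rho\,Z*Y'$$

is at most $J$ and is bounded away from zero. Its depletion satisfies $\tilde v\le1-\rho(\eta+Y)$, and its capacity is at least $Q^\star(J)-\rho\int p(\eta+Y)$.

Divide $[0,1]$ into cells with endpoints $t_i$. End each cell with a pulse that carries the same charge as $\tilde u$ does on that cell. Then $Q=\tilde Q$ at each $t_i$, and $0\le(\tilde Q-Q)(t_i-s)\le Js$.

*Fixed height.* Take $\rho=N^{-1/2}$ and $\int_0^{t_i}n=i/N$, where $n$ is a continuous positive probability density on $[0,1]$. If $t_i\to t>0$, then $N(\tilde Q-Q)(t_i-s/N)$ tends to $J\Delta_{\delta(t)}(n(t)s)/n(t)$, and it is bounded by $C\min(s,1)$. On $[0,t^\star]$ we have $\tilde Q-Q=O(\rho/N)$. Hence, uniformly,

$$(v-\tilde v)(t_i)\le\rho\big[JR(\delta(t_i))\,n(t_i)^{-1/2}+o(1)\big].$$

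The pulses are therefore admissible for large $N$ if $\eta+Y>JRn^{-1/2}$ on $[0,1]$. Since $R(\delta(t))$ is continuous and vanishes on $[0,t^\star]$, we can make $\int p(\eta+Y)$ arbitrarily close to $J\int pRn^{-1/2}$. Minimizing over $n$ gives the upper bound on the loss in Eq. (3.3).

*Growing height.* Take $\rho=\sqrt{J/N}\to0$, and let $a$ be continuous and positive on $[0,1]$ with $\int Z/a<1$. Let the cell starting at $t_i$ carry the charge $a(t_i)/N$, with a possibly smaller last cell. The cells shrink uniformly and $\tilde u\to Z$ weakly, so there are at most $N$ cells for large $N$.

Now $(\tilde Q-Q)(t)\le[a(t)+o(1)]/N$. Since $\int_0^\infty\min(Js,q)s^{-3/2}ds=4\sqrt{Jq}$, Eq. (2.4) gives

$$(v-\tilde v)(t_i)\le\rho\big[2\sqrt{a(t_i)/\pi}+o(1)\big].$$

It therefore suffices that $\eta+Y>2\sqrt{a/\pi}$. We can take $\eta$ small, because lowering $a$ on a sufficiently short initial interval barely changes $\int Z/a$.

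By Hölder's inequality, the infimum of $\int p\sqrt a$ is $S^{3/2}$, where

$$S=\int_0^1p^{2/3}Z^{1/3}dt=\pi^{-1/2}\,\mathrm B(\tfrac56,\tfrac23).\tag{A1}$$

Finally, $Q_\infty-Q^\star(J)=\int_0^{t^\star}p\,(1-\sqrt{t/t^\star})\,dt\sim\sqrt\pi/12J^2$. This proves the upper bound on the loss in Eq. (4.1).

## Appendix B: Lower bounds for stages and tall pulses

### 1. Common estimates

We compare an admissible current with a reference current $u^\star$, whose depletion is $v^\star$ and whose modes are $X^\star_\lambda$. In this appendix $u^\star=Z$ and $v^\star=1$. In Appendix D the reference is the bang–ride current. Put

$$y=v^\star-v\ge0,\qquad E=u-u^\star,\qquad E_\lambda=X_\lambda-X_\lambda^\star,\qquad U=\int_0^tE=-Z*y.$$

The loss is $\mathcal L=\int py$. Norms are taken on $[0,1]$, and $\lesssim$ hides constants independent of $N$ and $\lambda$. We have

$$\|y\|_1+\|U\|_1\lesssim\mathcal L,\qquad\|U\|_\infty\lesssim(\mathcal L\|y\|_\infty)^{1/2},\tag{B1}$$

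$$\|E_\lambda\|_q\le2\lambda\|U\|_q\quad(1\le q\le\infty),\qquad\|E_\lambda\|_1\lesssim\sqrt\lambda\,\mathcal L.\tag{B2}$$

Equation (B1) follows from $p\ge p(0)$ and $U=-Z*y$. Equation (B2) follows from

$$E_\lambda(t)=\lambda^2\int_0^\infty e^{-\lambda s}[U(t)-U(t-s)]\,ds$$

and $\|Z-Z(\cdot-s)\|_1\lesssim\sqrt s$.

Since $E=E_\lambda+\dot E_\lambda/\lambda$, every smooth $\psi$ with compact support in $(0,1)$ satisfies

$$\int\psi EE_\lambda\,dt=\int\Big(\psi-\frac{\psi'}{2\lambda}\Big)E_\lambda^2\,dt.\tag{B3}$$

From now on, $\psi$ denotes the square of a smooth function with compact support in $(0,1)$.

### 2. Stages

By Appendix A we may assume that $u$ is nonincreasing and $\mathcal L=O(N^{-3/2})$. Choose $\psi$ with $\psi|Z'|\le p$. As measures, $dE\le|Z'|\,dt$. Using $y=-\int E_\lambda\,d\nu$ and integrating by parts for each mode, we obtain

$$\mathcal L\ge\int\psi y\,dE=\int d\nu\int\Big[\frac{\psi\dot E_\lambda^2}\lambda+\Big(\frac{\psi'}2-\frac{\psi''}{2\lambda}\Big)E_\lambda^2\Big]dt.\tag{B4}$$

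We first show that the terms in $E_\lambda^2$ are negligible. Monotonicity of $u$ and $\|U\|_\infty\lesssim\mathcal L^{1/2}$ give $|E|\lesssim\mathcal L^{1/4}$ on compact subsets of $(0,1)$. The same bound holds for $E_\lambda$, since times earlier than $t-\tau$ contribute at most $2\lambda e^{-\lambda\tau}\|U\|_\infty$ to $E_\lambda(t)$. By Eq. (B2), the ranges $\lambda<1$, $1\le\lambda\le N^4$ and $\lambda>N^4$ then contribute $O(\mathcal L^{3/2})$, $O(\mathcal L^{5/4}\log N)$ and $O(N^{-2})$. Each is $o(N^{-3/2})$.

For the main term, put $\lambda=N\xi$ with $\xi$ fixed. Let $n_N(t)=1/(NH)$, where $H$ is the length of the stage containing $t$. Along a subsequence, $n_N\,dt$ converges weakly to a measure whose absolutely continuous part $n\,dt$ has $\int n\le1$.

On the support of $\psi$, the stage lengths tend to zero because $E\to0$ uniformly. There we also have $\dot X^\star_\lambda\to Z'$ uniformly and $\dot E_\lambda\to0$ as a distribution. For any smooth function $m$, write

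$$\dot E_\lambda^2=(\dot E_\lambda-mZ')^2+2mZ'\dot E_\lambda-m^2Z'^2,$$

and note that $\dot E_\lambda-mZ'=\dot X_\lambda-(1+m)Z'+o(1)$.

On each stage, $\dot X_\lambda$ is a multiple of $e^{-\lambda t}$. The squared $L^2$ distance from the constant $1$ to such multiples is $H\phi(\lambda H)$, where $\phi(r)=1-(2/r)\tanh(r/2)$. Therefore

$$\liminf\int\psi\dot E_\lambda^2\,dt\ge\liminf\int\psi Z'^2\big[(1+m)^2\phi(\xi/n_N)-m^2\big]dt.$$

The function $n\mapsto\phi(\xi/n)$ is bounded and convex. Jensen's inequality on fine partitions, followed by Lebesgue differentiation, shows that the right side is at least its value with $n$ in place of $n_N$.

The pointwise supremum over $m$ of the bracket is $\phi/(1-\phi)=(r/2)\coth(r/2)-1$, with $r=\xi/n$. Smooth functions $m$ approach this supremum in the integral. Fatou's lemma in $\xi$ and Eq. (2.6) now give

$$\liminf N^{3/2}\mathcal L\ge\sigma\int\psi Z'^2n^{-3/2}dt.$$

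Letting $\psi|Z'|\uparrow p$ and applying Hölder's inequality completes the proof of Theorem 1.

### 3. Tall pulses

Assume only that $N\to\infty$, $J\to\infty$ and $\mathcal L\to0$. Choose $\psi$ with $\psi Z\le p$, and define

$$w=1-\int_0^NX_\lambda\,d\nu=y+\int_N^\infty X_\lambda\,d\nu=\int_N^\infty X_\lambda^\star\,d\nu-\int_0^NE_\lambda\,d\nu.\tag{B5}$$

Since $\|X_\lambda\|_1\le Q_\infty$, the second form gives $\int\psi wZ=\int\psi Zy+O(N^{-1/2})$.

Because $\psi$ is a square, $\psi-\psi'/2\lambda\ge-C\min(\lambda^{-1},\lambda^{-2})$. Also, $X^\star_\lambda$ is uniformly bounded on the support of $\psi$. The third form, with Eqs. (B2) and (B3), thus gives $\int\psi wE\le C(N^{-1/2}+\|U\|_2^2)$. Adding the two estimates,

$$\int\psi wu\,dt\le\int\psi Zy\,dt+O(N^{-1/2})+o(\mathcal L).\tag{B6}$$

By the first form, $w$ decreases during each pulse. Evaluating the second form at the end of a pulse of charge $q$ shows that, throughout that pulse,

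$$w\ge\Phi(q):=J\int_N^\infty(1-e^{-\lambda q/J})\,d\nu\ge2\sqrt{Jq/\pi}-\frac2\pi q\sqrt N.$$

For $q_0=O(1/N)$ and every $q>0$, it follows that

$$\Phi(q)\ge[1-o(1)]\sqrt{J/\pi}\,\big(3q_0^{1/2}-q_0^{3/2}/q\big).$$

For $q\le3q_0$ this is the arithmetic–geometric mean inequality. For larger $q$ it follows from $\Phi(q)\ge\Phi(3q_0)$.

Take $q_0(t)=S_\psi(\psi+\eta)^{-2/3}/N$, where $S_\psi=\int\psi^{2/3}Z$ and $\eta>0$. We have $\int u/q\,dt\le N$, and $u\to Z$ weakly. Letting $N\to\infty$ and then $\eta\to0$ gives

$$\int\psi wu\,dt\ge[2S_\psi^{3/2}-o(1)]\sqrt{J/\pi N}.$$

The interval $[0,t^\star]$ eventually misses the support of $\psi$. It contributes at least $p(0)t^\star/3=\sqrt\pi/12J^2$ to $\mathcal L$. Combining this with Eq. (B6) and letting $\psi Z\uparrow p$, so that $S_\psi\to S$, proves the lower bound in Eq. (4.1).

This argument did not assume $J/N\to0$. For near-optimal heights, Appendix A gives $\mathcal L\to0$, which forces $J\to\infty$. The lower bound therefore applies to them. Minimizing the right side of Eq. (4.1) over $J$ gives Eqs. (4.2) and (4.3).

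## Appendix C: An inequality for a single mode

### 1. Definitions and statement

Fix $\delta\in(0,1)$. Put $\varepsilon=1-\delta$, $\kappa=\delta/\varepsilon$ and $\beta(r)=r/(e^r-1)$. The function $\beta$ is convex and decreasing. The function $\ell=-\beta'/\beta$ increases from $0$ to $1$ on the real line, with $\ell(0)=\frac12$.

The function $F$ of Eq. (3.1) satisfies

$$\frac{F'}F=\ell(-r)-\delta\ell(-\delta r)=\frac{\beta(\delta r)-\beta(r)}r,\qquad\frac{F'}{1-F}=\ell(r)-\varepsilon\ell(\varepsilon r).$$

For $r\ge0$ we have $|\beta'|=\beta\ell\ge e^{-r}/2$, and hence

$$\frac\varepsilon2e^{-r}\le\frac{F'}F\le\frac\varepsilon2,\qquad\frac{F'}{1-F}\ge\delta\ell(r)\ge\frac\delta2.\tag{C1}$$

Let $\theta=\beta F/[\kappa(1-F)]=F(r)\beta(\varepsilon r)/\delta$. Its logarithmic derivative $F'/F-\varepsilon\ell(\varepsilon r)$ lies in $[-1,0]$. Thus $\theta$ is nonincreasing, with $e^{-r}\le\theta\le1$.

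Define an increasing function $\omega$ and a decreasing function $A$ on $(0,1)$ by

$$\omega=F^{-1}(x),\quad A=\beta(\omega)\quad(x\ge\delta);\qquad\omega=\frac{2(x-\delta)}{\varepsilon x},\quad A=\frac{\kappa(1-x)}x\quad(x\le\delta).$$

The ratio $xA/[\kappa(1-x)]$ equals $1$ for $x\le\delta$ and $\theta(\omega)$ for $x\ge\delta$, so it is nonincreasing. By Eq. (C1),

$$|A'(x)|\le\frac{A(x)}{\delta(1-x)}=\frac{\theta(\omega)}{\varepsilon x}\qquad(x>\delta),\tag{C2}$$

and this upper bound decreases with $x$.

Consider the mode $\lambda=1$, starting from $x_0\in(0,1)$. Apply a rest of length $\varepsilon h+\gamma\ge0$, followed by a unit pulse of length $\delta h>0$. Thus $\gamma$ is the excess rest relative to a regular train of period $h$. With $f=F(h)$, the mode ends at

$$x_1=f+e^{-h}(x_2-f),\qquad\text{where }x_2=e^{-\gamma}x_0.$$

**Lemma.** *For all such $x_0$, $h$ and $\gamma$,*

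$$h(x_1-f)+\gamma\beta(h)f+\kappa\gamma(f-x_1)\ge-\int_{x_0}^{x_1}A\,dx,\tag{C3}$$

$$h(x_1-x_0)+\frac2\varepsilon\gamma(f-x_1)\ge\int_{x_0}^{x_1}\omega\,dx.\tag{C4}$$

Both are equalities for a regular train, where $\gamma=0$ and $x_0=f$.

### 2. Proof

Since $\beta(h)(x_2-x_1)=h(x_1-f)$, both inequalities read $\Theta\ge0$, where

$$\Theta=\int_{x_1}^{x_0}m\,dx+b\int_{x_0}^{x_2}\frac{x-f}x\,dx+k\gamma(f-x_1).$$

For Eq. (C3), $(m,b,k)=(\beta(h)-A,\ \beta(h),\ \kappa)$. For Eq. (C4), $(m,b,k)=(\omega-h,\ 0,\ 2/\varepsilon)$. In both cases $m$ has the sign of $x-f$.

We claim that $G(x)=xm(x)-b(x-f)$ satisfies

$$\frac{G(x)}{x-f}\ge ke^{-h}\quad(x\ne f),\qquad\frac{G(x)}{x-f}\le ke^h+b(e^h-1)\quad(x<f).\tag{C5}$$

In the first case, $G=fA(f)-xA(x)$. Monotonicity of $xA/(1-x)$ gives the lower bound $\kappa\theta(h)\ge\kappa e^{-h}$. On $(0,\delta)$ we have $G'=\kappa$. On $(\delta,f)$, Eq. (C2) gives $G'\le1+\kappa-\beta(h)\le\kappa+h$. Since $b(e^h-1)=h$, the upper bound follows.

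In the second case, Eq. (C1) places $(\omega-h)/\log(x/f)$ above $k$ for $x\ge\delta$, and below $ke^h$ for $\delta\le x<f$. Together with $\delta/f\ge e^{-h}$, this proves Eq. (C5) for $x\ge\delta$. On $[0,\delta]$, $G$ is affine with $G(0)=-k\delta$. The bounds hold at both ends of this interval, and hence throughout it.

Now fix $x_1$, and with it $x_2$, and vary $x_0=e^\gamma x_2$. Note that $x_1$ lies between $f$ and $x_2$. We have

$$\partial_\gamma\Theta=G(x_0)-ke^{-h}(x_2-f).$$

Suppose $x_0$ lies outside the interval between $f$ and $x_2$. By Eq. (C5), $\Theta$ does not increase as $x_0$ moves to the nearer end of that interval. This moves $\gamma$ toward zero, so the rest stays nonnegative.

If $x_0$ lies between $x_1$ and $x_2$, all three terms of $\Theta$ are nonnegative. Two cases remain.

*Case $x_1\le x_0\le f$.* Put $L=\log(x_0/x_1)$. Since $x_2\le x_0-e^h(x_0-x_1)$, Bernoulli's inequality gives $\gamma\ge e^hL$. By Eq. (C5),

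$$\Theta=\int_{x_1}^{x_0}\frac Gx\,dx+b\int_{x_2}^{x_1}\frac{f-x}x\,dx+k\gamma(f-x_1)\ge(f-x_1)(k+b)(\gamma-e^hL)\ge0.$$

*Case $f\le x_0\le x_1$.* Here $s=-\gamma\in[0,\varepsilon h]$. At fixed $x_0$, the function

$$\log(1-x_1)=-\delta h+\log(1-e^{s-\varepsilon h}x_0)$$

is concave in $s$. It is at least $\log(1-x_0)$ at $s=0$, and equals $\log(1-x_0)-\delta h$ at $s=\varepsilon h$. Hence

$$\log\frac{1-x_0}{1-x_1}\le\kappa s,\qquad\text{and so}\qquad x_1-x_0\le\kappa s(1-f).$$

For Eq. (C4), Eq. (C1) gives $m\le2(x-f)/[\delta(1-x)]$. Thus $\int_{x_0}^{x_1}m\le(2/\varepsilon)s(x_1-f)$, which is $\Theta\ge0$.

For Eq. (C3), Eq. (C2) gives $m\le b(x-f)/[\delta(1-f)]$. With $\bar x=(x_0+x_1)/2$, we obtain

$$\int_{x_0}^{x_1}m\,dx\le b(1+\kappa)s(\bar x-f).$$

The last term of $\Theta$ is at least $b\kappa s(\bar x-f)$, since $b\le1$. Moreover, $x_1-x_0\le e^{-h}(e^s-1)x_0\le sx_0$. The middle term, $b[x_0(e^s-1)-sf]$, is therefore at least $bs(\bar x-f)$. Adding these bounds gives $\Theta\ge0$. ∎

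## Appendix D: Lower bound for pulses of prescribed height

Divide all currents and depletions by $J$, so that $u\in\{0,1\}$ and $u^\star=\delta(t)$. We use the notation of Appendix B.1. By Appendix A, we may assume that $\mathcal L=O(N^{-1/2})$ and that the constraint is active at the end of every pulse but the first. Choose $\psi\le p$ supported in the interior of a compact interval $I\subset(t^\star,1)$.

### 1. Size of the cells

The function $y$ is uniformly Hölder continuous with exponent $\frac12$, so $\|y\|_\infty^3\lesssim\mathcal L$. Equation (B1) then gives $\|U\|_\infty\lesssim N^{-1/3}$.

Split $I$ into the intervals on which $u$ is constant, with lengths $l_j$ and largest length $l$. On each of them, $E$ has a fixed sign and is bounded away from zero. Let $g$ consist of a tent of unit slope on each interval, with the sign of $E$, and let $g=0$ outside $I$. Then

$$\sum l_j^2\lesssim\int Eg\,dt=\int_0^1y(s)\int_s^1Z(t-s)g'(t)\,dt\,ds\lesssim\mathcal L\sqrt l.$$

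For the last step, split the inner integral at $t=s+l$ and integrate its far part by parts. It follows that $l\lesssim N^{-1/3}$ and $\sum l_j^2\lesssim N^{-2/3}$.

Call the interval $[t_{i-1},t_i]$ between successive pulse ends a *cell*, and let $H_i$ be its length. For large $N$, the cells near the support of $\psi$ lie in $I$, have $y=0$ at both ends, and satisfy

$$\sum H_i^2\lesssim N^{-2/3}.\tag{D1}$$

### 2. Summing over modes

We add $\mu$ times Eq. (C4) to Eq. (C3) and put $k=\kappa+2\mu/\varepsilon$. We choose $\mu=\mu(\delta)$ so that

$$\int_0^\infty\Gamma(\lambda)\,d\nu=0,\qquad\Gamma=\delta-\beta F-k(F-\delta).\tag{D2}$$

This $\mu$ is smooth in $\delta$. It is nonnegative because $\delta-\beta F-\kappa(F-\delta)=\kappa(1-F)(1-\theta)\ge0$. Define the storage function

$$W_\delta(x)=\int_\delta^x(1-A+\mu\omega)\,dx'.$$

For a cell whose pulse has duration $d_i$, take $\delta=\delta_i=\delta(t_i)$, $h_i=d_i/\delta_i$ and $\gamma_i=H_i-h_i$. Apply the Lemma with $(h,\gamma)=(\lambda h_i,\lambda\gamma_i)$, $x_0=X_\lambda(t_{i-1})$ and $x_1=X_\lambda(t_i)$. Equation (2.5) gives $(x_0-x_1)/\lambda=\int_{\rm cell}(X_\lambda-\delta_i)\,dt+\delta_i\gamma_i$. The combined inequality becomes

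$$\begin{aligned}&\int_{\rm cell}(x_1-X_\lambda)\,dt+\mu h_i(x_1-x_0)-(1+k)\gamma_i(x_1-\delta_i)\\&\qquad\ge h_i[F(\lambda h_i)-\delta_i]+\gamma_i\Gamma(\lambda h_i)+\frac{W_{\delta_i}(x_1)-W_{\delta_i}(x_0)}\lambda.\end{aligned}\tag{D3}$$

Integrate against $d\nu$ over $\lambda>\Lambda=N^{1/4}$. The first two terms on each side are $O(\lambda H_i^2)$, so extending their integrals to all $\lambda$ costs $O(\Lambda^{1/2}H_i^2)$.

On the left, these terms then give $\int_{\rm cell}y$, because the constraint is active at both ends of the cell. On the right they give $R(\delta_i)h_i^{3/2}$, by scaling and Eqs. (3.2) and (D2).

Multiply by $\psi_i=\psi(t_i)$ and sum over cells. By Eq. (D1),

$$\mathcal L\ge\sum_i\psi_iR(\delta_i)h_i^{3/2}+\Sigma_1+\Sigma_2-o(N^{-1/2}),\tag{D4}$$

where $\Sigma_1$ comes from $(1+k)\gamma_i(x_1-\delta_i)$ and $\Sigma_2$ comes from $W$.

Since $u\to\delta$ weakly, Hölder's inequality gives

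$$\sqrt N\sum_i\psi_iR(\delta_i)h_i^{3/2}\ge\Big\{\sum_i[\psi_iR(\delta_i)]^{2/3}\frac{d_i}{\delta_i}\Big\}^{3/2}\longrightarrow\Big\{\int(\psi R)^{2/3}dt\Big\}^{3/2}.$$

Theorem 2 follows on letting $\psi\uparrow p$, once we show that $\Sigma_1$ and $\Sigma_2$ are $o(N^{-1/2})$.

### 3. The remainders

*The term $\Sigma_1$.* Since $y(t_i)=0$, we have $\int_\Lambda^\infty[X_\lambda(t_i)-\delta_i]\,d\nu=w(t_i)$, where now

$$w(t)=\int_\Lambda^\infty[X^\star_\lambda(t)-\delta(t)]\,d\nu-\int_0^\Lambda E_\lambda(t)\,d\nu.$$

This function is bounded on $I$, with Lipschitz constant $O(\Lambda^{1/2})$. Also, $\delta_i\gamma_i=U(t_{i-1})-U(t_i)+O(H_i^2)$. Hence

$$\Sigma_1=-\int\varphi wE\,dt+o(N^{-1/2}),\qquad\varphi=\psi(1+k)/\delta.$$

The first part of $w$ tends to zero in $C^1(I)$, because $X_\lambda^\star-\delta=O(1/\lambda)$ in that norm. After integration by parts, it contributes $o(\|U\|_1)=o(N^{-1/2})$. By Eqs. (B2) and (B3), the second part contributes at most a constant times

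$$\int_0^\Lambda(1+\lambda^{-1})\|E_\lambda\|_\infty\|E_\lambda\|_1\,d\nu\lesssim\Lambda N^{-5/6}=o(N^{-1/2}).$$

*The term $\Sigma_2$.* For $\delta$ in a compact subset of $(0,1)$,

$$|W_\delta(x)|+|\partial_\delta W_\delta(x)|\lesssim|x-\delta|\log(2/x).\tag{D5}$$

For $x\le\delta$, this follows from the explicit form $W_\delta=(1+2\mu)[x-\delta-\delta\log(x/\delta)]/\varepsilon$. For $x\ge\delta$, use $\partial_\delta F\le(1+r)e^{-\delta r}$ and $F'\ge\delta\varepsilon e^{-\delta r}/2$. These show that the integrand of $W_\delta$, which vanishes at $x=\delta$, and its $\delta$-derivative are $O(1+\omega)=O(\log[2/(1-x)])$.

Next we show that $X_\lambda(t_i)\gtrsim1/\lambda$ for $\lambda\ge\Lambda$. Let $q$ be the charge delivered during $[t_i-1/\lambda,\,t_i]$. It contributes at most $2\sqrt{q/\pi}$ to $v(t_i)$. Over the same interval, the depletion due to earlier charge falls by at least $|Z'(1)|\,Q(t_i-1/\lambda)/\lambda\gtrsim1/\lambda$. Since $v$ is maximal at $t_i$, we get $q\gtrsim\lambda^{-2}$, and so $X_\lambda(t_i)\ge\lambda q/e\gtrsim1/\lambda$.

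Summation by parts and Eq. (D5) now bound the weighted sum of the increments of $W$ by a constant times

$$\log\lambda\sum_iH_{i+1}\big(|X_\lambda(t_i)-\delta_i|+H_{i+1}\big)\lesssim\big(\lambda^{-1}+\lambda^{1/2}N^{-1/2}+\lambda N^{-2/3}\big)\log\lambda.$$

Here we compared the sum with $\int_I|X_\lambda-\delta|$ and used Eqs. (B2) and (D1). Integrating against $d\nu/\lambda$ over $\lambda>\Lambda$ gives $\Sigma_2=O(N^{-5/8}\log N)$. This proves Theorem 2. ∎

### 4. General transfer functions

Let $Z=(\pi t)^{-1/2}+Z_1$ be as in Sec. III B. Its Laplace transform $\hat Z$ is a nonzero Stieltjes function, and therefore so is $1/[s\hat Z(s)]$ (Ref. [15], Chap. 7). The latter vanishes at infinity, so it is the transform of a completely monotone function $K$ with $K*Z=1$. Since $K(t)\int_0^tZ\le1$, we have $K\lesssim t^{-1/2}$.

It follows that $Q=K*v$. The current $J\delta$ of Eq. (3.4) attains the upper bound $v^\star=\min(1,J\int_0^tZ)$. On $(t^\star,1]$, the function $\delta$ is smooth and lies strictly between $0$ and $1$.

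In Appendix A, replace $Z*Y'$ by $K*Y'$. The extra ripple $Z_1'*(Q-\tilde Q)$ is $O(1/N)$.

In the lower bound, $U=-K*y$. The estimates derived from this relation use only that the kernel is positive, decreasing and $O(t^{-1/2})$. The bound on $X_\lambda(t_i)$ needs only $Z\lesssim t^{-1/2}$ and $Z'\le Z'(1)<0$ on $(0,1]$.

Keep the same modes and measure $\nu$, and group the uniformly Lipschitz term $Z_1*u$ with the modes $\lambda<\Lambda$. This adds $-Z_1(0)U-Z_1'*U$ to $w$. After integration by parts, it changes $\Sigma_1$ by $O(\|U\|_2^2)=o(N^{-1/2})$. The rest of the proof is unchanged.
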